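# A Convexity Proof for the Inverse-Square Brachistochrone Problem on the Disk and the Annulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimm and Gemmer described the paths of quickest descent in an inverse-square gravitational field. On the unit disk these are smooth extremals or broken lines through the center, and they foliate the disk. On an annulus they form a foliation that tends to the one on the disk as the inner radius shrinks. We derive this description from one elementary inequality, which treats smooth, broken and constrained paths alike. The proof removes the earlier hypothesis that the smooth extremals are global minimizers. It also gives existence, uniqueness and a linear rate of convergence.

## 1. Introduction

Johann Bernoulli found the curve of quickest descent in a uniform field by treating it as a ray of light. His argument, like the later Euler–Lagrange equations, produces the cycloid as a candidate but does not compare it with every other curve. Two elementary ways of making that comparison are known. One uses the Cauchy–Schwarz inequality, as in Benson [2] and Balder [1]. The other takes the square root of the depth as a coordinate, which makes the Lagrangian convex; see Kosmol [6], Troutman [11] and Coleman [3, Section 7].

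For an inverse-square field, Parnovsky [9] and Tee [10] found the smooth extremals, or *strong solutions*. They showed that these never turn through an angle of more than $2\pi/3$ about the center, so that a whole sector is "forbidden". Gemmer, Nolan and Umble [4] extended this to other power laws.

Grimm and Gemmer [5] filled the forbidden sector with *weak solutions*, which fall straight to the center and leave along another radius. Their main result has three parts: the optimal paths in the disk are the strong and weak solutions, and these foliate the disk; the optimal paths in an annulus foliate the annulus; and the second foliation converges to the first. Their argument uses a symmetrization, a variational inequality and a separate study of four pieces of the boundary. The optimality of the weak solutions is then reached through a limit of obstacle problems. The argument assumes that the strong solutions are global minimizers [5, Propositions 6–8], and it leaves the existence of minimizers open. We know of no later proof.

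Here we prove all three parts without that assumption, for every terminal point and among all absolutely continuous curves. The key observation is that the time needed to go around a circle about the center is a convex function of the time needed to fall from that circle to the center. The two classical devices above then combine into a two-line lower bound for the time of flight, and each candidate attains it. The candidate curves are those of [5, 9, 10], but no result of those papers is used.

Section 2 sets up the problem and proves the lower bound. Section 3 applies it to the disk (Propositions 3 and 4). Section 4 treats the annulus (Proposition 5) and the limit of vanishing inner radius (Proposition 6). Section 5 contains closing remarks.

## 2. Mathematical framework and the basic inequality

### 2.1. Framework

A particle is released from rest at $A=(1,0)$ in the potential $V(x)=-1/|x|$, centered at the origin $O$. For $0\le\epsilon<1$ let $\mathcal O_\epsilon=\{x\in\mathbb R^2:\epsilon\le|x|\le1\}$. Given $B\in\mathcal O_\epsilon$, let $\mathcal A_\epsilon$ be the set of absolutely continuous curves $\alpha:[0,1]\to\mathcal O_\epsilon$ from $A$ to $B$. As in [5, Eq. (18)], the time of flight is

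$$
T[\alpha]=\int_0^1 n(|\alpha|)\,|\alpha'|\,ds,\qquad n(r)=\sqrt{\frac r{1-r}},
$$

with the conventions $n(1)=\infty$ and $\infty\cdot0=0$.

Let $(b,\beta)$ be the polar coordinates of $B$. By reflection we may assume $0\le\beta\le\pi$. We identify curves that differ only by parametrization, pauses included. When $\beta=\pi$, we also identify a curve with its mirror image in the horizontal axis.

A family of curves starting at $A$ *foliates* a region if it covers the region and any two members through the same point coincide up to that point. Common initial arcs must be allowed, because all the weak solutions begin with the segment $AO$.

Define

$$
u(r)=\int_0^r n(t)\,dt,\qquad f(r)=r\,n(r),\qquad k(r)=\frac{f'(r)}{u'(r)}=1+\frac1{2(1-r)}. \tag{1}
$$

All three functions are strictly increasing on $[0,1]$. The function $u$ is bounded, $f$ runs from $0$ to $\infty$, and $k$ runs from $3/2$ to $\infty$. The monotonicity of $k$ is the convexity mentioned in the introduction.

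Suppose $T[\alpha]<\infty$ and put $r=|\alpha|$. Since $|r'|\le|\alpha'|$, the function $n(r)r'$ is integrable. Truncating $n$ and using dominated convergence shows that $u\circ r$ is absolutely continuous with this derivative. Thus

$$
T[\alpha]\ge\int_0^1|(u\circ r)'|\,ds, \tag{2}
$$

with equality only if the polar angle is locally constant where $r>0$. In particular, if $B$ lies on $AO$, then the segment $AB$ is the unique minimizer. From now on we assume $b>0$ and $\beta>0$.

### 2.2. Reduction to monotone paths

A *monotone path* is an absolutely continuous map $(r,\theta):[0,1]\to[\epsilon,1]\times[0,\beta]$ from $(1,0)$ to $(b,\beta)$ with $\theta$ nondecreasing. It represents the curve $(r\cos\theta,r\sin\theta)\in\mathcal A_\epsilon$, whose time of flight is

$$
T=\int_0^1|v|\,ds,\qquad v=\big(n(r)r',\,f(r)\theta'\big).
$$

When $\epsilon=0$, the broken line $AOB$ is a monotone path: we let $\theta$ increase from $0$ to $\beta$ during a pause at $r=0$, which costs no time.

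The following variant of [5, Proposition 1] shows that only monotone paths need be considered.

**Proposition 1.** *A curve $\alpha\in\mathcal A_\epsilon$ with $T[\alpha]<\infty$ either is a monotone path or is strictly slower than some monotone path.*

*Proof.* If $\alpha$ meets $O$, then (2) gives $T[\alpha]\ge u(1)+u(b)=T[AOB]$, with equality only for $AOB$.

Otherwise $\alpha$ has an absolutely continuous polar angle $\theta$ with $\theta(0)=0$ and $\theta(1)\in\beta+2\pi\mathbb Z$. Hence $L=\int_0^1|\theta'|\ge|\theta(1)|\ge\beta$. Replacing $\theta(s)$ by $(\beta/L)\int_0^s|\theta'|$ gives a monotone path. If $L>\beta$, this path is strictly faster. If $L=\beta$, it is $\alpha$ itself, up to reflection when $\beta=\pi$. ∎

### 2.3. A sufficient condition for optimality

We describe a candidate by its radius $R$ and by the angle $\phi$ between its velocity and the inward radial direction, both as functions of $\theta$. The idea is to project the velocity of any competitor onto the direction that the candidate has at the same polar angle.

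**Proposition 2.** *Let $\gamma$ be a monotone path with $T[\gamma]<\infty$. Let $R:[0,\beta]\to[\epsilon,1]$ be continuous, and let $\phi:[0,\beta]\to[0,\pi]$ be absolutely continuous with $\sin\phi>0$ on $(0,\beta)$. Suppose that:*

*(a) almost everywhere along $\gamma$ we have $v=|v|\,(-\cos\phi(\theta),\sin\phi(\theta))$, and $r=R(\theta)$ where $\theta'>0$;*

*(b) almost everywhere on $[0,\beta]$, either $\phi'=k(R)$, or else $R=\epsilon$ and $\phi'\le3/2$.*

*Then $\gamma$ is the unique minimizer of $T$ over $\mathcal A_\epsilon$.*

*Proof.* For a constant $\lambda$, the derivative of $f-\lambda u$ is $n\,(k-\lambda)$. Since $k$ increases strictly from $3/2$, condition (b) implies that, for almost every $\theta$,

$$
r\mapsto f(r)-\phi'(\theta)\,u(r)\quad\text{attains its minimum on }[\epsilon,1]\text{ only at }r=R(\theta). \tag{3}
$$

Let $(r,\theta)$ be any monotone path with finite time $T$. Since $\theta$ is monotone and absolutely continuous, the substitution rule $\int_0^s g(\theta)\theta'=\int_0^{\theta(s)}g$ holds for every integrable $g$ [7, Chapter 3]. In particular, $\phi\circ\theta$ is absolutely continuous and obeys the chain rule, and null sets of angles can be ignored.

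Put $C=u(1)\cos\phi(0)-u(b)\cos\phi(\beta)$, and evaluate $\phi$, $\phi'$ and $R$ at $\theta$. The Cauchy–Schwarz inequality, an integration by parts and (3) give

$$
\begin{aligned}
T&\ge\int_0^1\Big(-(u\circ r)'\cos\phi+f(r)\,\theta'\sin\phi\Big)ds
=C+\int_0^1\big(f(r)-\phi'\,u(r)\big)\sin\phi\;\theta'\,ds\\
&\ge C+\int_0^\beta\big(f(R)-\phi'\,u(R)\big)\sin\phi\;d\theta .
\end{aligned} \tag{4}
$$

The last expression does not depend on the path. For $\gamma$, both inequalities are equalities by (a), so the last integral converges and the last expression equals $T[\gamma]$. By Proposition 1, $\gamma$ is a minimizer, and every minimizer is a monotone path with equality throughout (4).

Consider such a path. Fix $t\in[0,\beta]$ and write $\theta^{-1}(t)=[s_-,s_+]$. On this interval, equality in the first inequality reads $|(u\circ r)'|=-(u\circ r)'\cos\phi(t)$, so $r$ is monotone there. Equality in the second gives $r=R(\theta)$ almost everywhere on $\{\theta'>0\}$. By continuity, $r(s_-)=R(t)$ if $t>0$, and $r(s_+)=R(t)$ if $t<\beta$.

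The path therefore runs straight from $A$ to the polar point $(R(0),0)$, follows the graph $r=R(\theta)$, and runs straight from $(R(\beta),\beta)$ to $B$. This determines it. ∎

## 3. The problem on the disk

### 3.1. Strong solutions

Snell's law for this problem says that $f(r)\sin\phi$ is constant, and condition (b) asks for $d\phi/d\theta=k(r)$. We therefore use $\phi$ as the parameter, as one does for the cycloid. For $c>0$, let $\gamma_c$ be the curve with polar coordinates

$$
r_c(\phi)=f^{-1}\!\Big(\frac c{\sin\phi}\Big),\qquad
\theta_c(\phi)=\int_0^\phi\frac{d\sigma}{k(r_c(\sigma))},\qquad 0\le\phi\le\pi, \tag{5}
$$

where $r_c(0)=r_c(\pi)=1$. The curve descends from $A$ to the radius $f^{-1}(c)$, reached at $\phi=\pi/2$, and then climbs back to the unit circle. It is smooth for $0<\phi<\pi$. Its polar coordinates are also continuous and piecewise monotone, so it is absolutely continuous. From $k>3/2$ we get

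$$
0<\frac{d\theta_c}{d\phi}<\frac23\qquad(0<\phi<\pi). \tag{6}
$$

This bound accounts for the forbidden sector.

**Proposition 3.** *Every initial arc of $\gamma_c$ is the unique minimizer in the disk for its terminal point. The point $B$ lies on some $\gamma_c$ if and only if $\beta<2\pi/3$, and then $c$ is unique.*

*Proof.* Differentiate $f(r_c)\sin\phi=c$ and use $f'=kn$. With $\phi$ as the parameter, this gives

$$
v=\frac{f}{k\sin\phi}\,(-\cos\phi,\sin\phi),\qquad
|v|=\frac{f^2}{ck}=\frac{2r_c^3}{c\,(3-2r_c)}\le\frac2c .
$$

So the time of flight is finite. Let $\phi(\theta)$ be the inverse of $\theta_c$, and let $R=r_c\circ\phi$. The function $\phi$ is continuous and increasing, and it is smooth in the interior with $\phi'=k(R)$. Hence it is absolutely continuous, and Proposition 2 applies to every initial arc.

By (6), $\theta_c<2\pi/3$. Conversely, we show that every angle in $(0,2\pi/3)$ is attained at radius $b$. For $0<\sigma<\pi$, the integrand in (5) is continuous in $c$, tends to $2/3$ as $c\to0$, and tends to $0$ as $c\to\infty$. It is also bounded, so we may pass to limits under the integral sign.

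- If $b=1$, the angle $\theta_c(\pi)$ is continuous in $c$, with limits $2\pi/3$ and $0$.
- If $b<1$, take $c=f(b)\sin\psi$ with $0<\psi<\pi$, so that $r_c(\psi)=b$. The angle $\theta_c(\psi)$ is continuous in $\psi$. It tends to $0$ as $\psi\to0$, and to $2\pi/3$ as $\psi\to\pi$.

In both cases the intermediate value theorem gives a curve through $B$. Two such curves agree up to $B$, by uniqueness of the minimizer, and so have the same constant $c=f(r)\sin\phi$. ∎

Being smooth minimizers, the curves $\gamma_c$ solve the Euler–Lagrange equations. Along them $|d\theta/dr|=c/\big(r\sqrt{f^2-c^2}\big)$, so they are the strong solutions of [5, Eqs. (22)–(23)], with $c^2=2D$.

### 3.2. Weak solutions

Along $AOB$, the angle $\phi$ must pass from $0$ to $\pi$ during the pause at the origin. Condition (b) allows it to turn at a rate of at most $3/2$, so the same threshold $2\pi/3$ appears.

**Proposition 4.** *For every $B$ there is a unique minimizer $\alpha_B^0$ of $T$ over $\mathcal A_0$. It is an arc of some $\gamma_c$ if $\beta<2\pi/3$, and it is the broken line $AOB$ if $\beta\ge2\pi/3$. These curves and their mirror images foliate the unit disk.*

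*Proof.* Proposition 3 covers $\beta<2\pi/3$. For $\beta\ge2\pi/3$, apply Proposition 2 to $AOB$ with $R\equiv0$ and $\phi(\theta)=\pi\theta/\beta$. Condition (a) holds because the path moves inward when $\phi=0$, moves outward when $\phi=\pi$, and has $r=0$ and $v=0$ in between. Condition (b) holds because $\pi/\beta\le3/2$.

By Proposition 3, the curves $\gamma_c$ with $A$ removed partition the sector $0<r\le1$, $0<\theta<2\pi/3$. The broken lines, continued to the unit circle, cover the rest of the upper half-disk and share only $AO$. ∎

**Remark.** The broken lines do solve the Euler–Lagrange equations weakly. If $\tau$ is the unit tangent, the equations read $(n\tau)'=|\alpha'|\nabla n$, and they hold on each radial segment. They hold across the corner in the sense of distributions, since $n\tau\to0$ there and $|\nabla n|=O(r^{-1/2})$ is integrable.

## 4. The constrained problem

### 4.1. Piecewise smooth minimizers

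Fix $0<\epsilon<1$ and put $c_\epsilon=f(\epsilon)$. The curve $\gamma_{c_\epsilon}$ is tangent to the inner circle at $\phi=\pi/2$. Its rising half reaches the radius $b\in[\epsilon,1]$ at the polar angle

$$
\beta_\epsilon(b)=\theta_{c_\epsilon}\Big(\pi-\arcsin\frac{c_\epsilon}{f(b)}\Big)<\frac{2\pi}3 .
$$

For $0<\ell\le\pi-\theta_{c_\epsilon}(\pi/2)$, define a curve $\Gamma_\ell$ in three pieces. It follows the falling half of $\gamma_{c_\epsilon}$, runs along the inner circle through the angle $\ell$, and then follows the rising half of $\gamma_{c_\epsilon}$ rotated by $\ell$. We stop it if it reaches the ray $\theta=\pi$.

**Proposition 5.** *For every $B\in\mathcal O_\epsilon$ there is a unique minimizer $\alpha_B^\epsilon$ of $T$ over $\mathcal A_\epsilon$. If $\beta\le\beta_\epsilon(b)$, it is $\alpha_B^0$. If $\beta>\beta_\epsilon(b)$, it is the arc of $\Gamma_\ell$ ending at $B$, where $\ell=\beta-\beta_\epsilon(b)$. These curves foliate the upper half of $\mathcal O_\epsilon$, and their mirror images foliate the lower half.*

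*Proof.* Proposition 2 applies to every initial arc of $\Gamma_\ell$. On the falling and rising pieces its hypotheses were checked in Proposition 3. On the circular piece we take $R=\epsilon$ and $\phi=\pi/2$. These values match at the junctions, (a) is clear, and $\phi'=0$ gives (b). This settles the case $\beta>\beta_\epsilon(b)$.

For the other case, since $\mathcal A_\epsilon\subset\mathcal A_0$, it suffices to show that $\alpha_B^0$ can leave $\mathcal O_\epsilon$ only if $\beta>\beta_\epsilon(b)$. This is clear for a broken line, which has $\beta\ge2\pi/3$. If an arc of $\gamma_c$ drops below the radius $\epsilon$ and ends at $B$, then $c<c_\epsilon$ and $B$ lies on the rising half. By (5), $\theta_c(\phi)$ increases strictly with $\phi$ and decreases strictly with $c$. Therefore

$$
\beta=\theta_c\Big(\pi-\arcsin\frac c{f(b)}\Big)>\beta_\epsilon(b).
$$

Finally, together with the segment $AO\cap\mathcal O_\epsilon$, the minimizers cover the upper half-annulus. Their initial arcs are again minimizers, so two of them through the same point coincide up to that point. ∎

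Thus the leaves in the upper half-annulus are the radial segment, the curves $\gamma_c$ (stopped at the inner circle if $c<c_\epsilon$), and the curves $\Gamma_\ell$. Distinct leaves meet only on the falling half of $\gamma_{c_\epsilon}$ and on the inner circle.

### 4.2. Convergence to the foliation of the disk

Let $d$ denote the Hausdorff distance between the images of two curves. It dominates the one-sided distance used in [5, Proposition 9]. Snell's law forces a minimizer that passes close to the origin to stay close to the broken line, and this gives convergence uniformly in the terminal point.

**Proposition 6.** *For every $B\in\mathcal O_\epsilon$ we have $d(\alpha_B^\epsilon,\alpha_B^0)\le2\epsilon$. If $\beta\ge2\pi/3$, the distance is exactly $\epsilon$.*

*Proof.* Suppose the two curves differ. Then $\alpha_B^\epsilon$ runs along the inner circle, and $\alpha_B^0$ leaves $\mathcal O_\epsilon$. So each of them either is $AOB$ or has the following form. It falls along $\gamma_{f(\rho)}$ to its least radius $\rho\in(0,\epsilon]$, possibly runs along the circle $r=\rho$, and then rises to $B$. We claim that any such curve $\alpha$ satisfies $d(\alpha,AOB)\le\rho$.

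On the falling and rising pieces,

$$
r\sin\phi=\frac{f(\rho)}{n(r)}\le\frac{f(\rho)}{n(\rho)}=\rho .
$$

On the falling piece, (6) gives $0\le\theta\le\phi\le\pi/2$. Each point of this piece therefore projects orthogonally to a point of $OA$, at distance $r\sin\theta\le\rho$. On the rising piece, (6) gives $0\le\beta-\theta\le\pi-\phi\le\pi/2$, and $r\le b$. Each point of this piece projects to a point of $OB$, at distance $r\sin(\beta-\theta)\le\rho$. The circular piece lies at distance $\rho$ from $O$.

Conversely, let $P$ be the endpoint of the falling piece with $|P|=\rho$. The projections of that piece cover $OA$, except for the part between $O$ and the projection of $P$. That part lies within distance $\rho$ of $P$. The same argument applies to $OB$, and the claim follows.

The triangle inequality now gives the bound $2\epsilon$. If $\beta\ge2\pi/3$, then $\alpha_B^0=AOB$ and the claim gives $d\le\epsilon$. Equality holds because $O$ is at distance $\epsilon$ from $\mathcal O_\epsilon$. ∎

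## 5. Discussion and conclusion

Propositions 4, 5 and 6 are the three parts of the result of Grimm and Gemmer. The three kinds of optimal path correspond to three ways of satisfying condition (b): $\phi'=k(R)$ in the interior, $\phi'=\pi/\beta$ at the center, and $\phi'=0$ along the obstacle.

There is a geometric reason for this, which the proofs do not need. The time of flight is length in the metric $du^2+f^2d\theta^2$. Convexity of $f$ as a function of $u$ means that this metric has nonpositive curvature, and $k(0)=3/2$ means that the origin is a cone point of total angle $3\pi$. A shortest path can cross a cone point only if it leaves an angle of at least $\pi$ on each side, which here requires $3\beta/2\ge\pi$. Montgomery [8] uses the same picture for the Kepler problem, where the cone angle is less than $2\pi$ and minimizers avoid the center.

The argument applies equally to $V=-|x|^{-p}$ for any $p>0$. In that case

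$$
n=(r^{-p}-1)^{-1/2},\qquad k=1+\frac p{2(1-r^p)},\qquad \frac{f^2}k\le\frac2p .
$$

Again $n$ is increasing and integrable with $n(0)=0$, and $k$ increases strictly to $\infty$. All six propositions hold with the same proofs once $3/2$ is replaced by $k(0)=1+p/2$. The threshold becomes $2\pi/(p+2)$, the angle found in [4]. This also covers the exponent $p=2$ printed in [5, Eq. (16)], although the computations in that paper use $p=1$.

The method relies on rotational symmetry, so it does not address the problem with several attracting centers proposed in [5].
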